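# How Many Lags of a Markovian Teammate Can Be Learned for Free?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies cooperation in a repeated $2\times2$ game with a teammate that consults $r$ of the learner's last $n$ actions and one of its own, all at unknown lags. Existing structure learning bounds charge a factor of $n$ for every lag. We show that roughly the first $\log^* n$ lags are free, and that each further lag costs a factor of $n$. For $r\le\log n$, constant accuracy and a suitable polynomial planning horizon, the optimal sample complexity is
$$n^{\max(r-\log^* n,\,0)\pm O(\log 2r)}.$$
For every fixed $r$, the sample complexity is therefore at most $f(r)$ times a polynomial whose degree does not depend on $r$. However, $f$ must be a tower of exponentials of height $r-O(\log r)$. The free lags disappear if the teammate has a third action or consults two of its own past actions.

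**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, Structure learning, Sample complexity

## 1. INTRODUCTION

An agent that joins an ad hoc team has to discover what its teammate pays attention to. Chakraborty and Stone [4] proposed the algorithm LCM for this task. LCM receives an ordered list of candidate features, and its cost depends on the shortest prefix containing all relevant ones. In their main example the features are the last $n$ joint actions, ordered by recency.

Recency can be a poor guide. A teammate may react to what the learner did one step ago, one day ago and one week ago. Its rule is small, but the bound for LCM is exponential in the length of a week. General structure learning algorithms [5, 13, 15] need no ordering. Their bounds instead grow with the number of candidate sets of features, which is about $n^r$ for $r$ lags.

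Lags are special features, since they are all shifts of one sequence that the learner writes. We ask what an unknown lag really costs. If the teammate ignores its own past, random play tries all sets of lags at once. The question becomes substantial when the teammate consults one of its own actions, because it can then carry a bit of information forward indefinitely. We determine the exponent of $n$ for this case, up to an additive $O(\log 2r)$.

1. *Free lags.* Our algorithm, "Learning to Cooperate with Unknown lags" (LCU), cooperates near optimally within $n^{\max(r+\log^*r-\log^*n,\,0)}$ steps, up to a polynomial factor of absolute degree. It also secures nearly the security value with an arbitrary teammate.
2. *No further free lags.* Every learner needs $\frac12(n/r^2)^{r-\log^*n-O(\log 2r)}$ steps, even with deterministic teammates.
3. *Limits of the phenomenon.* With a third action, or a second lag on the teammate's own actions, the lower bound holds without the term $\log^*n$.

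The first two results have a common explanation. To defeat random play, a teammate must verify that the learner has behaved correctly for a long time. This requires a clock, and a teammate with one bit of its own needs about $\log^*n$ lags to build a clock that runs for $n$ steps.

Section 2 fixes the model, Section 3 presents LCU, and Section 4 gives the lower bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2. BACKGROUND AND CONCEPTS

On step $t$ the learner and the teammate simultaneously choose $a_t,b_t\in\{0,1\}$. Both actions are observed, and the team receives a known payoff $u(a_t,b_t)\in[0,1]$. The *state* consists of the last $n\ge2$ joint actions. The start state is arbitrary, and the learner cannot reset it. The *return* over an interval is the average payoff in it.

An *$(n,r)$-teammate* consists of a set $\Lambda\subseteq[n]$ of $r\ge1$ *lags*, a *self-lag* $m\in[n]$, and a table $\pi:\{0,1\}^\Lambda\times\{0,1\}\to[0,1]$. Given the past, it plays 1 with probability
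$$p_t=\pi(x_t,b_{t-m}),\qquad x_t=(a_{t-l})_{l\in\Lambda}.$$
The learner knows $n$ and $r$, but not $\Lambda$, $m$ or $\pi$. Table entries may be arbitrarily close to, or equal to, 0 or 1.

Let $U_T^\eta(s)$ be the expected $T$-step return of policy $\eta$ from state $s$. For a given planning horizon $T$, our benchmark is
$$V_T=\min_s\max_\eta U_T^\eta(s).$$
Suppose, as in [4], that the optimal long-run return is $U^*$ and that $T$ is at least the $\epsilon$-return mixing time of an optimal policy. Then $V_T\ge U^*-\epsilon$. We need no unichain assumption and no gap between policies.

The *sample complexity* $M(n,r,T,\epsilon)$ is the least $M\ge1$ with the following property. In every game, some learner has expected return at least $V_T-\epsilon$ over the first $M$ steps, for every $(n,r)$-teammate and start state. Restarting that learner gives $V_T-2\epsilon$ over every horizon of at least $M/\epsilon$.

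A *safety policy* plays a maximin mixed action, and so guarantees the *security value* $SV$ in expectation.

We write $\log$ for $\log_2$ and $z_+=\max(z,0)$. Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(j+1)=2^{\mathrm{tower}(j)}$. Then $\log^*z$ is the least $j$ with $\mathrm{tower}(j)\ge z$. The notation $\mathrm{poly}$ always denotes a polynomial of absolute degree.

We use three standard facts.

* **F1** [11, Ch. 13]. A nonzero Boolean function of degree at most $d$ over $\mathbb F_2$ equals 1 on at least a $2^{-d}$ fraction of its inputs.
* **F2** [3, Thm. 2.2]. On any $K$ loss vectors in $[0,1]^J$, the total weighted loss of exponential weights exceeds that of any coordinate by at most $\sqrt{K\ln J}$.
* **F3** [2, Thm. 3.1]. Suppose arm $j\in[J]$ offers reward $g_e(j)\in[0,1]$ in round $e$, possibly depending on earlier rounds. Over $K$ rounds, Exp3 earns in expectation at least $\max_j\mathbb E\sum_e g_e(j)-\sqrt{2KJ\ln J}$.

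## 3. LCU

We first describe the overall plan (Section 3.1). We then state the property of random play on which it rests (Section 3.2), and finally specify how actions are chosen (Section 3.3).

### 3.1 High level idea behind LCU

The teammate's bit travels along times spaced $m$ apart. Along such a sequence, two lags read the same action of the learner only if they differ by a multiple of $m$. Accordingly, the *gap* of $l\in\Lambda$ is the least $g\ge1$ with $l+gm\in\Lambda$, if there is one.

Define scales
$$D_0=1,\qquad D_i=2^{5rD_{i-1}},$$
and let $\kappa$ be the number of indices $i\ge1$ with $rD_i\le\log n$. Call $(\Lambda,m)$ *separated* if, for some $1\le i\le\kappa$, no gap lies in $(D_{i-1},D_i]$. Otherwise call it *crowded*.

A crowded pair spends a lag on every scale, and each such lag is almost determined by another. Hence crowded pairs are scarce.

**Lemma 3.1.** *The number of crowded pairs is $O\big(n^{7+(r+\log^*r-\log^*n)_+}\big)$.*

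LCU assigns a separate learner, called an *expert*, to each crowded pair. It handles all separated pairs with only $2n$ experts.

> **Algorithm 1: LCU** (input $n,r,T,\epsilon$)
> 1. Create an expert KNOWN-LAGS$(\Lambda,m)$ for each crowded pair.
> 2. Create an expert RANDOM-FIT for each $m\in[n]$ and each of the two modes of Section 3.2.
> 3. Add the safety policy as an expert whose run lasts one step.
> 4. Let $J$ be the number of experts and $B$ the length of their longest run.
> 5. For $\lceil2J\ln J/\epsilon^2\rceil$ rounds, let Exp3 choose an expert. Run it from scratch for $\lceil B/\epsilon\rceil$ steps, restarting it whenever it finishes, and report the return to Exp3.

### 3.2 Coverage by random play

A *test* prescribes a value for $b_{t-m}$ and for $a_{t-l}$, $l\in E$, where $E\subseteq[n]$ and $|E|\le2r$. We allow $2r$ lags so that a test can compare the true teammate with a rival model.

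Put $\xi=\epsilon/(4^{r+1}T)$. A *mode* is a pair $(R,H)$, where $H$ is the length of an episode and $R$ is the length of its random prefix. The two modes are
$$R=0,\quad H=T,\qquad\text{and}\qquad R=2n\big(n+\lceil2^rT/\xi^2\rceil\big),\quad H=R+T\lceil R/\epsilon\rceil.$$
In either mode let $C=2Hn8^r$. We write "unif" for uniformly random play.

The next lemma is the core of the upper bound. Suppose a policy can steer the teammate into passing a test. An empty scale lets us shorten the steering sequence until it constrains only $\log n+2r$ actions, and random play then finds it.

**Lemma 3.2.** *For every teammate with a separated pair, one of the two modes has the following property. For every start state, every policy $\eta$ that plays uniformly on the first $R$ steps, every $R<t\le H$, and every test,*
$$\Pr\nolimits^\eta(\text{test passes at }t)\le\xi+C\Pr\nolimits^{\rm unif}(\text{test passes at }t).\tag{1}$$

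### 3.3 Action selection

**RANDOM-FIT** is given $m$ and a mode. Let $Z=\lceil4TC/\epsilon\rceil$. Its set $\mathcal P$ of *models* consists of all $(n,r)$-teammates with self-lag $m$ whose table entries are multiples of $1/Z$. Write $\hat p_t$ for a model's prediction of $p_t$.

The expert runs exponential weights over $\mathcal P$ for $K=\lceil Z^4\ln|\mathcal P|/\epsilon^2\rceil$ episodes of length $H$.

* With probability $\epsilon$ an episode is *exploratory*. The expert plays uniformly and charges each model the loss $H^{-1}\sum_t(\hat p_t-b_t)^2$.
* Otherwise the episode is *greedy*, and all losses are zero. The expert draws a model from its current weights and plays uniformly for $R$ steps. In each remaining block of $T$ steps, it follows an optimal $T$-step policy for that model.

**KNOWN-LAGS** is a version of RMax [1] on the $N=2^{r+1}$ *contexts* $(x_t,b_{t-m})$. A context becomes known after $Y=\lceil NT^2/\epsilon^3\rceil$ visits, and its estimate is the mean of those $Y$ responses. The expert plays $\lceil NY/\epsilon\rceil$ blocks of $T$ steps. It plans each block optimally from the estimates, pretending that all remaining steps pay 1 once an unknown context is met.

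**Lemma 3.3.** *Every expert runs for $\mathrm{poly}(n,2^r,T,1/\epsilon)$ steps. From every start state, each of the following has expected return at least $V_T-4\epsilon$:*

*(a) RANDOM-FIT, given the true $m$ and a mode satisfying (1);*

*(b) KNOWN-LAGS, given the true $(\Lambda,m)$.*

Together, the three lemmas give our main guarantee.

**Theorem 3.4.** *For all $1\le r\le n$, $T\ge1$ and $0<\epsilon<1$,*
$$M(n,r,T,\epsilon)\le\mathrm{poly}(n,2^r,T,1/\epsilon)\cdot n^{(r+\log^*r-\log^*n)_+}.$$
*LCU, run with accuracy $\epsilon/6$, attains this bound. Over the same run, its expected return with an arbitrary teammate is at least $SV-\epsilon$.*

## 4. WHY THE REMAINING LAGS ARE NOT FREE

We use the *contract game* [7], which pays 1 if both agents play 1 and pays 0 otherwise. The teammate will cooperate indefinitely once the learner presents a password. The difficulty is to stop the learner from trying many passwords at once, since it may fill the teammate's memory with arbitrary actions before an attempt begins.

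Assume $n\ge2r^2$, and set
$$h=\lceil\log r\rceil+5,\qquad w=8h+4,\qquad \gamma(r)=2w+3=16\lceil\log r\rceil+91,$$
$$q=r-\log^*n-\gamma(r),\qquad L=\lfloor n/(rw)\rfloor,\qquad k=\log^*L.$$
Our bounds are trivial if $q\le0$, so assume $q\ge1$. Then $w\le r/2$, and hence $L-1\ge n/r^2$.

### Scripts

Define *delays* by $d_{k+1}=\dots=d_{k+q}=L$ and $d_i=\lceil\log d_{i+1}\rceil$ for $i\le k$. Then $d_1=1$.

A *letter* $(\mu,\beta,\nu,i)$ consists of a marker bit, a digit, a carry bit and a phase number. Phase $i$ *opens* with the letter $(1,0,0,i)$. A *script* starts by opening phase 1 and ends by opening phase $k+q+1$.

Suppose the latest letter has phase $i$ and carry $\nu$. The letter $d_i$ places before the next one is called the *copy*. The next letter obeys these rules.

* **Counting, $i\le k$.** If the copy belongs to an earlier phase, write $(0,0,0,i)$. Otherwise let $\mu',\beta'$ be its marker and digit. If $\mu'=\nu=1$, open phase $i+1$. If not, write $(\mu',\beta'\oplus e,\beta'\wedge e,i)$, where $e=\mu'\vee\nu$.
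* **Password, $k<i\le k+q$.** If the copy belongs to phase $i$, open phase $i+1$. Otherwise write $(0,0,\nu,i)$ or, if $\nu=0$, optionally the *pulse* $(0,1,1,i)$.

Each counting phase runs a binary counter for long enough to overwrite the memory that the next phase reads. Each password phase has $L$ letters, numbered from 0, and at most one pulse. A script *displays* $\theta\in[L-1]^q$ if, for every $j$, phase $k+j$ has a pulse at position $\theta_j$.

### Transcripts

Encode letters in $h$ bits, marker first. A *frame* holds the copy followed by the new letter. It consists of $0000$ and then one block $10z0$ for each of these $2h$ data bits $z$, so its length is $w$. The first frame of a script, the *start frame*, holds the first letter twice.

Fix a password $\theta$. A *transcript* is either a prefix of length at least $w$ of an encoded script, or a complete encoded script displaying $\theta$ followed by any number of ones.

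**Lemma 4.1.** *There is a Boolean function of at most $r$ of the learner's last $n$ actions with the following property. Whenever the learner's history ends with a transcript $v$ and one more bit $a$, the function equals 1 exactly when $va$ is a transcript. This holds whatever precedes $v$.*

The teammate plays $b_t=1$ if the last $w$ actions spell the start frame, or if $b_{t-1}=1$ and this function equals 1. Otherwise it plays 0. After adding unused lags, this is a deterministic $(n,r)$-teammate.

**Theorem 4.2.** *If $n\ge2r^2$ and $T\ge12n^3$, then*
$$M(n,r,T,1/12)\ge\tfrac12\,(n/r^2)^{\,r-\log^*n-\gamma(r)}.$$

Combining the two theorems answers our question.

**Corollary 4.3.** *(a) Uniformly for $1\le r\le\log n$,*
$$\log_n M(n,r,12n^3,1/12)=(r-\log^*n)_+\pm O(\log 2r).$$
*(b) There are an absolute constant $c$ and a function $f(r)\le\mathrm{tower}(r+\log^*r+O(1))$ such that $M(n,r,T,\epsilon)\le f(r)(nT/\epsilon)^c$ always holds. For every fixed $c$, any $f$ with this property satisfies $f(r)\ge\mathrm{tower}(r-O(\log r))$ as $r\to\infty$.*

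For example, let $r\sim\lambda\log^*n$. The sample complexity in (a) is polynomial when $\lambda<1$, and is $n^{(\lambda-1+o(1))\log^*n}$ when $\lambda>1$.

### Richer teammates

A slightly richer teammate can send a random signal without losing its bit. It can then replace the counters by random waiting times, which need no distant lags.

**Theorem 4.4.** *Let $n\ge2r^2$, $T\ge12n^3$ and $\epsilon=1/12$. Allow the teammate either three actions and self-lag 1, or two actions and self-lags 1 and 2. In each case the sample complexity is at least $\frac14(n/r^2)^{r-\gamma(r)}$.*

For these classes no bound of the form $f(r)(nT/\epsilon)^c$ is possible, whatever $f$ is.

## 5. RELATED WORK

The setting and the two goals of optimality and safety come from Chakraborty and Stone [4]. For our teammates, their bound is polynomial in $4^d$, where $d$ is the largest relevant lag. Freund et al. [7] studied the contract game against adversaries given by simple formulas of the recent history. Their emphasis is computational efficiency, whereas we allow arbitrary stochastic tables and count samples.

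The closest general upper bounds concern factored MDPs of unknown structure. They are due to Strehl, Diuk and Littman [15], Diuk, Li and Leffler [5], and Rosenberg and Mansour [13]. All depend on the number of candidate parent sets, and [13] asks whether this dependence is necessary. For every fixed $r$, Theorem 3.4 removes $r$ from the exponent on our class. Theorem 4.4 shows that two small extensions of the class put it back.

Ost and Takahashi [12] select relevant lags in passively observed chains, where exploration plays no role. Liu and Brunskill [10] give conditions under which random exploration is efficient. Hao et al. [9] show that access to an exploratory policy is decisive in sparse linear MDPs. Lemma 3.2 derives an exploratory property from the arithmetic of the lags alone.

Several ingredients are borrowed. Choosing among experts in long phases goes back at least to de Farias and Megiddo [6]. Lemma 3.3 uses standard simulation and regression arguments, and part (b) is the RMax argument [1]. Lemma 3.2 uses Doeblin's classical splitting of a transition into a reset and a remainder, together with pumping from automata theory. Counters that measure exponentially longer counters are familiar from Stockmeyer [14] and from Frick and Grohe [8], who obtain non-elementary lower bounds on running time. Here the tower is an unconditional bound on samples.

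## 6. CONCLUSION AND FUTURE WORK

For a two-action teammate that consults one of its own past actions, about $\log^*n$ unknown lags are free and each further lag costs a factor of $n$. The result is asymptotic: the constants are large, and LCU is not computationally efficient.

Two questions remain. The first is whether the $O(\log 2r)$ uncertainty in the exponent can be reduced to a constant. The second concerns Theorem 4.4, whose teammates are randomized. We do not know whether deterministic teammates with two self-lags have free lags.

## APPENDIX

### A. Proof of Lemma 3.1

The numbers $G_i=10rD_i$ satisfy $G_{i+1}\le2^{G_i}$. By the definition of $\kappa$, we have $n<2^{rD_{\kappa+1}}\le2^{G_{\kappa+1}}$. Therefore
$$\log^*n\le\kappa+2+\log^*(10r)\le\kappa+\log^*r+5.$$
Also $\kappa\le\log^*n$, because $D_i\ge\mathrm{tower}(i)$.

A crowded pair has $\kappa$ distinct lags $l$ with gaps $g\le D_\kappa$. Their successors $l+gm$ are distinct. To specify the pair, give $m$ and the other $r-\kappa$ lags, and then give these successors in increasing order. Each successor is determined by a lag already given and a gap, so it has at most $rD_\kappa\le\log n$ possibilities.

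The number of crowded pairs is thus at most $n^{1+r-\kappa}(\log n)^\kappa$. Since $(\log n)^{\log^*n}=O(n)$, the lemma follows. ∎

### B. Proof of Lemma 3.2

For $x\in\{0,1\}^\Lambda$, define
$$\rho_1(x)=\min_b\pi(x,b),\qquad \rho_0(x)=1-\max_b\pi(x,b),\qquad \rho=\rho_0+\rho_1,$$
and let $\phi(x)=\mathbf 1[\pi(x,1)<\pi(x,0)]$. The teammate can be simulated as follows. On step $\tau$, it *resets* to $b_\tau=z$ with probability $\rho_z(x_\tau)$, for $z=0,1$. Otherwise it plays $b_\tau=b_{\tau-m}\oplus\phi(x_\tau)$.

Fix a start state, a time $t$ and a test, which requires $b_{t-m}=y$. The *chain* is the set of positive times among $t-m,t-2m,\dots$.

**Case 1: $\rho(x)\le\xi/T$ for all $x$.** Use the first mode. Under any policy, a reset occurs in the episode with probability at most $\xi$.

Without resets, $b_{t-m}$ is a bit of the start state plus a sum of terms $\phi(x_\tau)$ over $\mathbb F_2$. The indicator of passing the test is then a function of the learner's actions of degree at most $3r$.

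If this function is zero, the left side of (1) is at most $\xi$. Otherwise, by F1, uniform actions make it equal to 1 with probability at least $8^{-r}$. Given those actions, no reset occurs with probability at least $1-\xi\ge1/2$. The right side of (1) is then at least 1.

**Case 2: $\rho(x)>\xi/T$ for some $x$.** Use the second mode.

*Step 1: the chain is likely to contain a reset.* Divide the first $R$ steps into intervals of length $2n$. The second half of each interval contains a time $\tau$ of the chain. Given everything before the interval, $x_\tau$ is uniform. Hence the chain has no reset with probability at most
$$(1-2^{-r}\xi/T)^{R/(2n)}\le e^{-1/\xi}\le\xi.$$

*Step 2: bounding an arbitrary policy.* Let $\alpha$ be a binary sequence, where $\alpha(j)$ stands for $a_{t-j}$, and put $v_j=(\alpha(jm+l))_{l\in\Lambda}$. A *witness* is a triple $(\alpha,\ell,z)$, with length $\ell\ge1$ and $z\in\{0,1\}$, such that $\alpha$ agrees with the test on $E$ and
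$$z\oplus\phi(v_1)\oplus\dots\oplus\phi(v_{\ell-1})=y.\tag{2}$$
Its *weight* is $\rho_z(v_\ell)\prod_{j<\ell}(1-\rho(v_j))$. Let $W$ be the supremum of all weights.

For fixed $z$ and $\ell$ with $t-\ell m\ge1$, consider
$$X=\frac{\mathbf 1[\text{reset to }z\text{ at }t-\ell m]}{\rho_z(x_{t-\ell m})}\prod_{j=1}^{\ell-1}\frac{\mathbf 1[\text{no reset at }t-jm]}{1-\rho(x_{t-jm})},$$
with $0/0=0$. Under any policy, each factor has conditional mean at most 1 given the earlier steps. So $\mathbb EX\le1$.

Suppose the test passes and the chain's last reset is a reset to $z$ at time $t-\ell m$. Then the actions played form a witness, and $X$ is almost surely the reciprocal of its weight. By Markov's inequality, this event has probability at most $W$. Summing over $\ell$ and $z$, and using Step 1, gives
$$\Pr\nolimits^\eta(\text{test passes at }t)\le\xi+2HW.\tag{3}$$

*Step 3: shortening a witness.* Choose $i\le\kappa$ such that no gap lies in $(D,D_i]$, where $D=D_{i-1}$. We show that every witness can be replaced by one of length at most $D_i$ and no smaller weight.

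A list $v_1,\dots,v_\ell$ arises from some $\alpha$ exactly when
$$v_{j+g}(l)=v_j(l+gm)\quad\text{for every lag }l\text{ with gap }g\text{ and every }1\le j\le\ell-g.\tag{4}$$
Indeed, two entries that read the same position of $\alpha$ are linked by such equalities, through the intermediate lags of their residue class modulo $m$.

Call $j$ *marked* if $jm+l\in E$ for some $l\in\Lambda$. At most $2r^2$ indices are marked. Put $Q=2^{rD+2}$. For some $j_0\in\{0,Q,\dots,2r^2Q\}$, the interval $(j_0,j_0+Q]$ contains no marked index.

While $\ell>j_0+Q$, assign to each $j\in[j_0+D,\ell-1]$ the signature
$$\big(v_{j-D+1},\dots,v_j,\ \phi(v_1)\oplus\dots\oplus\phi(v_j)\big).$$
There are more than $Q-D\ge2^{rD+1}$ such indices, so two of them, $j<j'$, have the same signature. Delete $v_{j+1},\dots,v_{j'}$.

This deletion preserves (2), the first $j_0$ terms and the last term. It only removes factors of at most 1 from the weight. It also preserves (4) for gaps at most $D$, because any $D+1$ consecutive terms of the new list occur consecutively in the old one.

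When the deletions stop,
$$\ell\le j_0+Q\le(2r^2+1)2^{rD+2}\le2^{5rD}=D_i.$$
Every gap larger than $D$ exceeds $D_i$, so (4) is vacuous for it. The final list therefore arises from some $\alpha$. Its marked indices are at most $j_0$, where nothing has changed. Thus $\alpha$ can be chosen to agree with the test on $E$, and we have the required witness.

*Step 4: random play finds a short witness.* A witness of length at most $D_i$ prescribes at most $rD_i+2r\le\log n+2r$ relevant actions, including those in $E$. Their offsets are at most $(D_i+1)n\le R<t$, so all are played during the episode.

Uniform play matches them with probability at least $1/(n4^r)$. Given matching actions, the required reset and subsequent non-resets occur with probability equal to the weight, and the test then passes. By Step 3,
$$\Pr\nolimits^{\rm unif}(\text{test passes at }t)\ge W/(n4^r).$$
Together with (3), this proves (1). ∎

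### C. Proofs of Lemma 3.3 and Theorem 3.4

The bounds on run lengths follow from $|\mathcal P|\le n^r(Z+1)^{2^{r+1}}$.

We use the following simulation bound. A policy's expected $T$-step returns under the true teammate and under a model differ by at most
$$\sum_t\mathbb E|\hat p_t-p_t|,\tag{5}$$
with the expectation taken under the true teammate. To see this, couple the two plays until the teammate's actions first differ.

**Lemma 3.3(a).** For a fixed model, $|\hat p_t-p_t|$ depends on $b_{t-m}$ and at most $2r$ actions. It is therefore a combination of at most $2^{2r+1}$ test indicators, with coefficients in $[0,1]$. For $\eta$ and $t$ as in (1),
$$\mathbb E^\eta|\hat p_t-p_t|\le\frac{\epsilon}{2T}+C\,\mathbb E^{\rm unif}|\hat p_t-p_t|.\tag{6}$$

Condition on the past before episode $e$. For a model $\hat\pi$, put
$$\Delta_e(\hat\pi)=H^{-1}\sum_{t\le H}\mathbb E^{\rm unif}(\hat p_t-p_t)^2,$$
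where play starts from that episode's initial state.

Consider one block of a greedy episode that uses $\hat\pi$. Compare the expert with the policy that agrees with it before the block and is optimal for the true teammate within the block. The latter earns at least $V_T$ in the block. Under the model, the expert does at least as well from every state in which the block can begin. Applying (5) and (6) to both policies, the expert's expected return in the block is at least
$$V_T-\epsilon-2C\sum_{t\in\text{block}}\mathbb E^{\rm unif}|\hat p_t-p_t|.$$
Now sum over the blocks, and use $R\le\epsilon H$ and the Cauchy–Schwarz inequality. The greedy episode has expected return at least
$$V_T-2\epsilon-2TC\sqrt{\Delta_e(\hat\pi)}.\tag{7}$$

Given the past, $(\hat p_t-b_t)^2$ has mean $(\hat p_t-p_t)^2+p_t(1-p_t)$. So the expected loss of $\hat\pi$ in episode $e$ is $\epsilon\Delta_e(\hat\pi)$ plus a term common to all models. Rounding the true table gives a model with $\Delta_e\le Z^{-2}$ for every $e$. With $\hat\pi_e$ drawn from the current weights, F2 yields
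$$\frac1K\sum_e\mathbb E\,\Delta_e(\hat\pi_e)\le\frac1{Z^2}+\frac1\epsilon\sqrt{\frac{\ln|\mathcal P|}K}\le\frac2{Z^2}.$$
By Jensen's inequality, the last term of (7) averages at most $2\sqrt2\,TC/Z\le\epsilon$. Exploratory episodes cost at most another $\epsilon$.

**Lemma 3.3(b).** The successive responses in each context can be drawn independently in advance. By Chebyshev's inequality and a union bound, all estimates are within $\epsilon/T$ of the truth with probability at least $1-\epsilon$.

Consider a block that begins with all available estimates this accurate. Replacing them by the true probabilities changes any policy's planned return by at most $\epsilon$, by the coupling above. After this replacement, the planned return is at least the true return. It exceeds the true return by at most the probability of meeting an unknown context. So the block's expected return is at least $V_T-2\epsilon$ minus that probability.

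At most $NY$ blocks meet a context that was unknown when they began. These cost at most $\epsilon$ on average, and inaccurate estimates cost at most another $\epsilon$. ∎

**Theorem 3.4.** By Lemmas 3.2 and 3.3, some fixed expert earns at least $V_T-4\epsilon$ in expectation on each complete run, from every state. An incomplete run occupies at most an $\epsilon$ fraction of a round.

Let $g_e(j)$ be the return that expert $j$ would obtain in round $e$, starting from the actual history. Then F3 gives LCU an expected return of at least $V_T-6\epsilon$. With an arbitrary teammate, comparison with the safety expert gives $SV-\epsilon$.

Lemma 3.1 bounds $J$, and $\ln J$ is polynomial in $n$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. ∎

### D. Proof of Lemma 4.1

*Scripts are well defined.* Divide counting phase $i$ into rows of $d_i$ letters. The first row has all digits zero, and each row has a marker only at its start. Each later row adds one to the preceding row, least significant digit first. The phase ends after the row that overflows. Its length is therefore
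$$(2^{d_i}+1)d_i\in[d_{i+1},\,3L^2].$$
Each password phase has $L$ letters. Since $d_1=1$, induction shows that every copy lies inside the script. Every partial script can be completed. Moreover, the first letter never recurs, because a later marked letter of phase 1 has digit or carry equal to 1.

*Frames can be located.* An encoded script contains no $11$. In a transcript, $00001$ occurs exactly at the starts of frames with at least five bits written.

If $v$ ends in $11$, its only continuation is 1. Otherwise its last complete frame lies within its last $2w-1$ bits. That frame starts at the last occurrence of $00001$ that begins at least $w$ bits before the end. Lags $1,\dots,2w+2$ thus reveal this frame and everything after it, whatever precedes $v$.

*The new bit can be checked.* Suppose the last complete frame does not end the script. Its phase determines a delay $d$.

* A bit that carries no data has a prescribed value.
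* A data bit of the copy must equal the action $dw-4h$ steps before it. This needs one lag for each of the at most $k+1$ delays.
* A data bit of the new letter must be consistent with some letter allowed by the rules. The previous letter and the copy are both visible, so this needs no further lag.

Now suppose the last complete frame ends the script. If a 1 already follows it, the only continuation is 1. If nothing follows it, 0 is forbidden, and 1 is allowed exactly when the script displays $\theta$. Password phases have fixed length, so this can be checked by reading $q$ digits at fixed lags.

We have used at most $(2w+2)+(k+1)+q\le r$ lags, each at most $rLw\le n$. ∎

### E. Proofs of Theorem 4.2 and Corollary 4.3

**Theorem 4.2.** An encoded script has at most $3rwL^2\le n^3$ bits. From any state, a learner who knows $\theta$ can play a script displaying it and then play 1 forever. By Lemma 4.1, all steps after the script pay 1. Thus $V_T\ge11/12$, and a successful learner needs expected return at least $5/6$.

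Start from the all-zero state. The start frame occurs in a transcript only at its beginning, so a history ends with at most one transcript. By Lemma 4.1 and induction, $b_t=1$ exactly when the actions before $t$ end with a transcript.

Consider the *locked* teammate, which is defined in the same way but accepts no password. Its transcripts contain no $11$, so $a_t=a_{t+1}=1$ implies $b_{t+2}=0$. Hence no three consecutive steps pay. The first step does not pay either, so the return over the first $M$ steps is at most $2/3$.

Fix the learner's random choices. In $M$ steps with the locked teammate, it completes at most $M$ scripts, each displaying at most one password. For every other $\theta$, the play with teammate $\theta$ is identical to the locked play. For uniformly random $\theta$, the expected return is therefore at most
$$\frac23+\frac13\cdot\frac{M}{(L-1)^q}.$$
Success for every $\theta$ requires $M\ge\frac12(L-1)^q\ge\frac12(n/r^2)^q$. ∎

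**Corollary 4.3.** If $r\le\log n$, then $2^r\le n$ and $r^{2r}\le n^{2\log r}$. Also $n\ge2r^2$, apart from finitely many cases. Part (a) follows from the two theorems and $M\ge1$.

For (b), the exponent in Theorem 3.4 is at most $2r$, and it vanishes unless $n\le\mathrm{tower}(r+\log^*r)$. This gives the stated $f$.

Conversely, fix $c\ge0$ and take $n=\mathrm{tower}(r-\gamma(r)-\lceil8c\rceil-4)$. For large $r$ we have $n\ge r^4$. With $T=12n^3$ and $\epsilon=1/12$, Theorem 4.2 gives
$$f(r)(144n^4)^c\ge\tfrac12n^{4c+2}.$$
Hence $f(r)\ge n$ for all large $r$. ∎

### F. Proof of Theorem 4.4

Keep $L$, but now take $k=q=r-\gamma(r)$, which we may assume is positive. Replace the counting phases by $q$ *waiting phases* of delay 1. In waiting phase $i$, the next letter is either $(0,0,0,i)$ or the opening letter of phase $i+1$. Scripts must spend at least $L$ letters in the waiting phases.

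Every rule except this last requirement can be checked as in Appendix D. The checks use at most $(2w+2)+1+q=r$ lags, because the lag for delay 1 is among the first $2w+2$.

*Permits.* Draw an independent coin of bias $n^{-2}$ for every step. In a frame that follows a waiting letter, call the block $10\mu0$ holding the new marker the *gate*. Suppose the transcript before step $t$ ends with the gate's leading 1. The teammate then issues a *permit* if coin $t$ succeeds. The marker $a_{t+1}=1$ is allowed in a transcript only with a permit. The teammate must signal the permit at time $t$ and remember it at time $t+2$.

* With three actions, it plays 2 at time $t$, and again at $t+1$ if the transcript continues. It treats a previous 2 as a previous 1, and reads the permit from $b_{t+1}$.
* With two self-lags, it plays 0 at time $t$ and later reads the permit from $b_t$. At time $t+1$ it must distinguish this 0 from a rejection. The 0 is a permit exactly when $b_{t-1}=1$, the transcript ending at $t-2$ stopped just before a gate, and $a_{t-1}=1$. The two self-lags and the first $2w+2$ lags determine this.

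In both cases the teammate keeps track of whether the history ends with a transcript, as long as the requirement on total waiting time is respected.

*The benchmark.* A learner who knows $\theta$ waits for $L$ letters, takes each permit as it arrives, and then displays $\theta$. From any state, this takes at most $w(L+qn^2+qL+1)\le n^3$ steps in expectation. So $V_T\ge11/12$.

*The lower bound.* Call it an *accident* if $q$ of the first $M$ coins succeed within some $n$ consecutive steps. An accident has probability at most $Mn^{q-1}n^{-2q}\le Mn^{-q}$.

Without an accident, passing all $q$ gates takes at least $n$ steps, and hence at least $L$ letters. The unchecked requirement then holds automatically. Fix the coins as well as the learner's random choices, and apply the comparison with the locked teammate from Appendix E. For uniformly random $\theta$, the expected return is at most
$$\frac23+\frac13\left(\frac M{n^q}+\frac M{(L-1)^q}\right).$$
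Reaching $5/6$ requires $M\ge\frac14(L-1)^q\ge\frac14(n/r^2)^q$. ∎
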